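# A Sharp Unifying Bound for Dataset-Level Attacks in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The trade-off curve of a differentially private mechanism bounds the success of any attack on one unknown record. We determine what the curve implies for attacks on $n$ unknown records. For every $f$-DP mechanism, every prior with independent records, and every attack,
$$\sqrt{\log(1/\mathsf{base})}\le\sqrt{\log(1/\mathsf{succ})}+\sqrt{n\,K_f(\mathsf{succ})},$$
where $K_f(s)$ is the mean privacy loss on the most revealing $s$-fraction of outputs. The inequality holds at every $n$ and extends to weakly dependent records. Under the add-remove relation, the coefficient $K_f$ is optimal for every curve with finite mean privacy loss and every success probability. We also identify the optimal coefficient under the replace-one relation. In both cases, an extremal mechanism tosses one coin to decide whether all records receive their weakest protection at the same time. We further obtain the exact leading term of the worst-case max-information, and a high-probability bound on the number of compromised records under arbitrary priors.

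## 1 Introduction

| Quantity | From Kulynych et al. (2025) | This paper |
|---|---|---|
| $\log(1/\mathsf{base})$ that keeps the success of every attack on $n$ records below $s$ | Group privacy: order $n^2$ for Gaussian DP | $nK_f(s)+O(\sqrt n)$ |
| Fraction of records compromised, each with baseline $b$ | At most $1-f(b)$ in expectation | At most $\frac{1-f(\beta b)}{\beta}+O(n^{-1/2})$ with probability $1-\beta$ |

**Table 1:** The results at a glance. The first row assumes independent records. Under the add-remove relation, the leading term of the first row is optimal, and so is that of the second whenever it is at most $1-b$.

Attacks on statistical releases often target many people at once. An attacker may try to reconstruct a census block, link the members of a family, or recover a secret spread over many training documents. A data holder who uses differential privacy (DP) needs to know how likely such an attack is to succeed.

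For one target, Kulynych et al. (2025) give a simple answer. Under $f$-DP, re-identification, attribute inference, and reconstruction all obey $\mathsf{succ}\le 1-f(\mathsf{base})$, where $\mathsf{base}$ is the best success probability without the release. For general attacks on a whole dataset, they use group privacy and observe that the resulting bound quickly becomes vacuous.

When the records are independent, one might hope to replace group privacy by the composition $f^{\otimes n}$. This fails. The curve $f$ limits how often each record suffers a large privacy loss, but it allows those losses to occur together. Known bounds for general $(\varepsilon,\delta)$-DP mechanisms handle this by taking $\delta$ below $1/n$ (Rogers et al., 2016; Lampert et al., 2026). For a Gaussian curve, that forces $\varepsilon$ to grow with $n$.

In this paper, we find the exact price of these simultaneous losses. An attack that succeeds with probability $s$ can exploit the most revealing $s$-fraction of the privacy loss distribution on every record at once. To first order, it can exploit nothing more.

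As an example, take $1$-Gaussian DP and $10^4$ independent records, and require success at most $5\%$. Group privacy certifies this only if guessing without the release is as hard as guessing more than 7,200 bits per record. Our bound needs 3.3 bits per record. For large $n$, no bound based on the add-remove curve alone can go below about 3.2 bits.

The paper makes the following contributions:

- A single non-asymptotic bound for all attacks on any number of independent or weakly dependent records (Theorem 3.1).
- The exact worst-case exponent of dataset-level risk under both standard neighbourhood relations (Theorem 3.2).
- A high-probability bound on the number of compromised records under arbitrary dependence (Theorem 3.3).
- The exact leading term of max-information under add-remove $f$-DP (Corollary 3.6).

## 2 Background

Records lie in a finite set $\mathbb D$, whose size enters none of our bounds. A dataset is a finite list of records, and a mechanism $M$ maps it to a random element of a measurable space $\Theta$. Two datasets are neighbours under the *add-remove* relation if they differ by one deletion, and under the *replace-one* relation if they differ in one entry. Logarithms are natural.

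**Differential privacy.** A trade-off curve is a convex, continuous, non-increasing function $f:[0,1]\to[0,1]$ with $f(\alpha)\le1-\alpha$. A mechanism is $f$-DP if, for all neighbours $S,S'$ and all measurable $\phi:\Theta\to[0,1]$,
$$\mathbb E\,\phi(M(S))\le 1-f\big(\mathbb E\,\phi(M(S'))\big).\tag{1}$$
The property is preserved by post-processing. Without loss of generality $f$ is symmetric, that is, equal to its generalized inverse (Dong et al., 2022). We assume this throughout.

**Trade-off curves as random privacy levels.** A symmetric curve describes randomized response at a random, published level. This is the standard decomposition of a symmetric binary channel (Richardson and Urbanke, 2008), and we need it in explicit form.

For $r\in(1-f(0),1]$, let $\alpha(r)$ solve $\alpha+1-f(\alpha)=r$, and put $\varepsilon(r)=\log|f'(\alpha(r))|$, using the left derivative. For $r\le1-f(0)$, put $\alpha(r)=0$ and $\varepsilon(r)=\infty$. Convexity and symmetry make $\varepsilon(\cdot)$ non-negative and non-increasing.

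Define two laws $\Pi_{\rm in},\Pi_{\rm out}$ of a pair $(r,\sigma)\in(0,1]\times\{\pm1\}$. Under both, $r$ is uniform, and
$$\Pi_{\rm in}[\sigma=1\mid r]=\Pi_{\rm out}[\sigma=-1\mid r]=\frac1{1+e^{-\varepsilon(r)}}.$$
We have $\alpha'(r)=1/(1+e^{\varepsilon(r)})$ almost everywhere. Hence, for $1-f(0)\le u\le 1$,
$$\Pi_{\rm out}[r\le u,\ \sigma=1]=\alpha(u),\qquad \Pi_{\rm in}[r\le u,\ \sigma=1]=1-f(\alpha(u)).\tag{2}$$
These likelihood-ratio tests trace $f$ up to its fixed point. By symmetry, the pair has trade-off curve $f$.

Blackwell's theorem (see Dong et al., 2022) then says that the outputs of an $f$-DP mechanism on any two neighbours are a common post-processing of $(\Pi_{\rm in},\Pi_{\rm out})$.

**Entropy.** For a positive random variable $u$, let $\operatorname{Ent}(u)=\mathbb E[u\log(u/\mathbb Eu)]$. Gibbs' inequality states that
$$\mathbb E[u\log w]\le\operatorname{Ent}(u)\quad\text{whenever }w>0\text{ and }\mathbb Ew\le1.\tag{3}$$
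For a prior $P$ on $\mathbb D^n$, write $\mathbb E_i$ and $\operatorname{Ent}_i$ for expectation and entropy over $z_i$ given the other records $z_{-i}$. We say that $P$ has *tensorization constant* $C$ if, for all positive $u$,
$$\operatorname{Ent}(u)\le C\sum_{i=1}^n\mathbb E\operatorname{Ent}_i(u).\tag{4}$$
Every product prior satisfies (4) with $C=1$ (Boucheron et al., 2013). Priors that meet suitable weak-dependence conditions satisfy it with $C$ independent of $n$ (Caputo et al., 2015).

## 3 Bounding Dataset-Level Privacy Risks

### 3.1 Threat Model

The dataset contains $n$ unknown records $S=(z_1,\dots,z_n)\sim P$. The adversary knows the prior, the mechanism, and any other records in the dataset. We absorb those other records into $M$.

The case $n=1$ is the strong threat model of Kulynych et al. (2025). The case of an i.i.d. prior with no known records is their average-dataset threat model.

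### 3.2 Notions of Risk

**Definition 3.1 (Dataset-level attack).** An attack is a measurable function $q:\mathbb D^n\times\Theta\to[0,1]$, with
$$\mathsf{succ}=\mathbb E_{S\sim P}\,\mathbb E_{\theta\sim M(S)}\,q(S;\theta),\qquad \mathsf{base}=\sup_{\theta\in\Theta}\mathbb E_{S\sim P}\,q(S;\theta).$$

Any coins of the adversary are included in $\theta$. Joint reconstruction corresponds to $q=\mathbb 1[\ell(S,\mathcal A(\theta))\le\gamma]$, for an arbitrary loss $\ell$. Predicate singling out (Cohen and Nissim, 2020) corresponds to $q=\mathbb 1[\sum_i p_\theta(z_i)=1]$.

**Definition 3.2 (Tail privacy loss).** Let $\kappa(\varepsilon)=\varepsilon\tanh(\varepsilon/2)$, the KL divergence of randomized response at level $\varepsilon$. For $s\in(0,1]$, put
$$K_f(s)=\frac1s\int_0^s\kappa(\varepsilon(r))\,dr.$$

Thus $K_f(s)$ is the mean of the privacy loss $\sigma\varepsilon(r)$ under $\Pi_{\rm in}$, conditioned on the $s$-fraction of outcomes where its absolute value is largest. It is non-increasing in $s$, and $K_f(1)$ is the KL divergence of the curve. If $K_f(1)<\infty$, as for the Gaussian and Laplace mechanisms and for DP-SGD, then $K_f$ is finite and continuous.

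### 3.3 Main Results: Sharp Unifying Bounds

Our central result covers every attack in Definition 3.1. All proofs are in Appendix A.

**Theorem 3.1.** *Let $M$ be $f$-DP under either relation, and let $P$ have tensorization constant $C$. Every attack with $\mathsf{succ}>0$ satisfies*
$$\sqrt{\log\frac1{\mathsf{base}}}\ \le\ \sqrt{\log\frac1{\mathsf{succ}}}+\sqrt{C\,n\,K_f(\mathsf{succ})}.\tag{5}$$

The proof modifies Herbst's entropy argument in two ways. First, we cap the exponential tilt at one, so that the tilted measure has mass at least $\mathsf{succ}$ and never exceeds the true one. This produces the tail average $K_f$. Second, we maximize over the subset of records given to the mechanism. At the maximizer, deleting a record cannot help the attacker, and this removes an error term that would otherwise spoil the constant.

**Exact exponents.** Let $\Lambda_n(s)$ be the supremum of $\log(1/\mathsf{base})$ over finite record spaces, product priors, $f$-DP mechanisms, and attacks with $\mathsf{succ}\ge s$.

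The replace-one answer involves a one-record quantity:
$$K_f^{\rm rep}(s)=\sup\ \frac1s\,\mathbb E\Big[\chi(y)\,\mathrm{KL}\big(\pi(\cdot\mid y)\,\big\|\,\pi\big)\Big].$$
The supremum ranges over finitely supported priors $\pi$ on one record, finite-valued replace-one $f$-DP releases $y$ of that record, and functions $\chi$ with values in $[0,1]$ and $\mathbb E\chi(y)=s$.

**Theorem 3.2.** *Suppose that $K_f(1)<\infty$ and $s\in(0,1)$. Then*
$$\lim_{n\to\infty}\frac{\Lambda_n(s)}n=\begin{cases}K_f(s)&\text{under the add-remove relation,}\\ K_f^{\rm rep}(s)&\text{under the replace-one relation.}\end{cases}$$
*Both limits are approached by $\{0,1\}$-valued attacks on i.i.d. uniform records.*

**The number of compromised records.** When success is counted record by record, no assumption on dependence is needed.

**Theorem 3.3.** *Let $M$ be $f$-DP under either relation, let $P$ be any prior, and let $b,\beta\in(0,1)$. Let $q_i(z_i;\theta)\in[0,1]$ satisfy $\mathbb E_i\,q_i(z_i;\theta)\le b$ for all $i$, $z_{-i}$, and fixed $\theta$. Put $x_*=(1-f(\beta b))/\beta$. With probability at least $1-\beta$ over $S\sim P$ and $\theta\sim M(S)$,*
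$$\sqrt{\frac1n\sum_{i=1}^n q_i(z_i;\theta)}\ \le\ \sqrt{x_*}+\sqrt{\frac{\log(1/\beta)}n}.$$
*Under the add-remove relation, if $x_*\le1-b$, then $x_*$ cannot be replaced by a smaller constant, even for i.i.d. records.*

### 3.4 Discussion of the Theoretical Results

**Computing the bound.** The quantity $K_f$ can be read from the curve that a privacy accountant reports. If $f(0)=1$, a change of variables gives
$$K_f(s)=\frac1s\int_0^{\alpha(s)}\big(|f'(a)|-1\big)\log|f'(a)|\,da.$$
For $\mu$-Gaussian DP, whose curve is that of $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$, there is also a closed-form bound.

**Corollary 3.4.** *For a $\mu$-Gaussian DP mechanism and independent records, every attack satisfies*
$$\mathsf{succ}\le\exp\left(-\frac{\big(\sqrt{\log(1/\mathsf{base})}-\mu\sqrt{n/2}\big)_+^2}{(1+\mu\sqrt n)^2}\right).$$

**Why composition fails.** By the strong form of Stein's lemma, $1-f^{\otimes n}(e^{-nR})\to0$ whenever $R>K_f(1)$. However, $K_f(s)>K_f(1)$ for $s<1$ unless $\varepsilon(\cdot)$ is constant, which is the case of pure DP. Theorem 3.2 therefore refutes the bound $\mathsf{succ}\le1-f^{\otimes n}(\mathsf{base})$ under the add-remove relation for every other curve with finite KL divergence.

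**Curves with infinite loss.** The $(\varepsilon,\delta)$-DP curve has $K_f=\infty$ when $\delta>0$. This reflects a real attack: publishing each record with probability $\delta$ exposes someone with probability $1-(1-\delta)^n$, at an arbitrarily small baseline. A truncated version of our proof applies once $n\delta$ is small compared with $\mathsf{succ}$.

**Theorem 3.5.** *Let $M$ be $(\varepsilon,\delta)$-DP under either relation, with $\varepsilon>0$, and let the records be independent. If $\mathsf{succ}=s>0$ and $\mathsf{base}\le b$ for some $b\in(0,1)$, then*
$$\log\frac{1-b}b\le\left(\sqrt{\log\frac1s}+\sqrt{n\kappa(\varepsilon)+\frac{2n\delta}s\log\frac eb}\right)^2.$$

For fixed $\varepsilon$ and $s$ with $n\delta\to0$, this gives the exponent $\kappa(\varepsilon)$. By Theorem 3.2, that exponent is optimal under the add-remove relation.

**Beyond privacy.** Let $\theta\sim M(S)$, and let $S'$ be an independent copy of $S$. The *$\beta$-approximate max-information* (Dwork et al., 2015) is the least $I$ such that, for all events $E$,
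$$\Pr[(S,\theta)\in E]\le e^I\Pr[(S',\theta)\in E]+\beta.$$
It controls generalization and post-selection testing. It also controls the narcissus resiliency of Cohen et al. (2025), whose baseline is the probability on the right.

**Corollary 3.6.** *Under the assumptions of Theorem 3.1, for $\beta\in(0,1)$ the $\beta$-approximate max-information is at most*
$$\Big(\sqrt{CnK_f(\beta)}+\sqrt{\log(1/\beta)}\Big)^2.$$
*If $K_f(1)<\infty$, its supremum over i.i.d. priors and add-remove $f$-DP mechanisms is $nK_f(\beta)+o(n)$.*

## 4 Bounds Comparison

The numbers in this section are rounded evaluations of closed formulas. We use $1$-Gaussian DP and a risk target of $5\%$.

**Arbitrary attacks.** The privacy loss is $L\sim\mathcal N(1/2,1)$. We have $\Pr[|L|>t]=0.05$ at $t\approx2.18$, so $K_f(0.05)=\mathbb E[L\mid|L|>t]\approx2.22$. The table shows the value of $\frac1n\log_2(1/\mathsf{base})$ that each method needs to certify the target for independent records.

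| $n$ | Group privacy | Theorem 3.1 |
|---|---|---|
| $10^2$ | more than 72 | 4.0 |
| $10^4$ | more than 7,200 | 3.3 |
| $10^6$ | more than 720,000 | 3.2 |

The exact add-remove limit is about 3.2 bits. The invalid composition heuristic would give 0.72 bits in the limit.

**Mass re-identification.** Take $10^6$ records with baseline $10^{-4}$ each. Markov's inequality applied to the single-record bound limits the compromised fraction to about $6.5\%$ with $95\%$ confidence. Theorem 3.3 limits it to about $0.66\%$.

## 5 Related Work

Balle et al. (2022) bounded single-record reconstruction under $\rho$-concentrated DP by an inequality of the same shape as (5), with $\rho$ under the last square root. Applying it to $n$ records through group privacy gives $n^2\rho$. Kulynych et al. (2025) unified single-record risks under $f$-DP, and Kulynych and Asoodeh (2026) rederive those bounds in a general framework. Our proof of Theorem 3.3 reuses the combination of (1) with Jensen's inequality from Kulynych et al. (2025).

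The closest results for arbitrary attacks concern max-information. Dwork et al. (2015) treated pure DP. Rogers et al. (2016) treated approximate DP with product priors, and showed that such bounds fail for general priors. Lampert et al. (2026) prove bounds linear in $n$; their result for general $(\varepsilon,\delta)$-DP mechanisms spends $n\delta$ of the failure probability. Our replace-one upper bound follows the chain-rule approach of Rogers et al. To our knowledge, neither (5) nor the exact exponents for general $f$ were known.

Counts of successful guesses are bounded by Steinke et al. (2023) and Swanberg et al. (2025) under $(\varepsilon,\delta)$-DP. Mahloujifar et al. (2025) bound them under $f$-DP with uniform priors, using a numerical recursion. Theorem 3.3 is a closed-form counterpart that allows dependent priors.

Several tools in our proofs are classical. These include the entropy method (see Boucheron et al., 2013), its use with unbounded gradients (Bobkov and Götze, 1999), and the variational formula for tail averages (Rockafellar and Uryasev, 2000). Our extremal mechanism generalizes the familiar example that publishes the whole dataset with probability $\delta$.

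## 6 Concluding Remarks

The trade-off curve determines the worst-case exponent of attacks on whole datasets, and under the add-remove relation it does so through one tail average.

**Calibration.** Theorem 3.1 lets a data holder calibrate noise to a collective harm, such as the reconstruction of a block. It also applies to one person's $n$ documents, provided their prior satisfies (4).

**Optimality.** Our sharpness results concern the leading term for the worst mechanism with a given curve. A particular mechanism may be safer. We do not determine the second-order term, the best dependence on $C$, or a closed form for $K_f^{\rm rep}$.

**The role of the prior.** Theorem 3.1 needs some restriction on dependence. If all records are copies of one secret, their effects add up and group privacy can be tight. Any use of the bound should therefore justify the prior as well as the baseline.

## A Omitted Proofs

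### A.1 Auxiliary Results

For $t,x,y>0$ and $\ell\in\mathbb R$, define
$$A_t=t\coth t,\qquad B_t=\frac t{\sinh t},\qquad \gamma_t(\ell)=\ell-A_t+B_te^{-\ell},$$
$$G_t(x,y)=x\,\gamma_t\big(\log(x/y)\big)_+=\big(x\log(x/y)-A_tx+B_ty\big)_+.$$
We use the following elementary facts:

- $A_t-B_t=\kappa(t)$, and $B_t\in(0,1)$ decreases in $t$.
- $\gamma_t$ is convex and vanishes at $\pm t$. It is therefore non-positive on $[-t,t]$ and non-negative outside.
- $G_t$ is jointly convex and positively homogeneous.

The first lemma is the only place where privacy enters Theorem 3.1.

**Lemma A.1.** *Suppose that $K_f(1)<\infty$, and put $\Delta(t)=\int_0^1(\kappa(\varepsilon(r))-\kappa(t))_+\,dr$. Let $h,h'$ be the positive output probability vectors of a finite-valued $f$-DP mechanism on two neighbours. Then*
$$\sum_\theta G_t(h(\theta),h'(\theta))\le\Delta(t).$$
*Moreover, $\inf_{t>0}\{\kappa(t)+\Delta(t)/s\}\le K_f(s)$ for every $s\in(0,1]$.*

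*Proof.* By Blackwell's theorem and data processing, the sum is at most the same divergence between $\Pi_{\rm in}$ and $\Pi_{\rm out}$. Condition on $r$. If $\varepsilon(r)\le t$, both signs contribute zero. Otherwise, they contribute $\kappa(\varepsilon(r))-A_t+B_t$ in total. This proves the first claim. For the second, let $t\downarrow\varepsilon(s)$ and use that $\varepsilon(\cdot)$ is non-increasing. ∎

Next, we record how these quantities scale.

**Lemma A.2.** *For $\lambda\ge1$ and $x\ge t>0$,*

1. $\kappa(\lambda t)\le\lambda^2\kappa(t)$;
2. $1-B_{\lambda t}e^{-\lambda x}\le\lambda(1-B_te^{-x})$;
3. $B_{\lambda t}-e^{-\lambda x}\le\lambda(B_t-e^{-x})$, *and the right side is positive.*

*Proof.* The first claim follows from concavity of $\tanh$ on $[0,\infty)$.

Let $\mathcal L(t)=\coth t-1/t\ge0$. Its derivative is
$$\mathcal L'(t)=t^{-2}-\sinh^{-2}t=1+t^{-2}-\coth^2t\in[0,1].$$
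Consequently, both of the functions
$$\frac{1-B_te^{-t}}t=1-\mathcal L(t),\qquad \frac{B_t-e^{-t}}t=e^{-t}(1+\mathcal L(t))$$
are non-increasing, and the second is positive. This proves claims 2 and 3 at $x=t$. In each claim, the $x$-derivative of the left side is at most that of the right side, and the right side is increasing. ∎

The key estimate bounds the entropy of a capped tilt in one coordinate.

**Lemma A.3.** *Let $\lambda>1$, $\tau=1-1/\lambda$, and $t,c,y>0$. Let $X$ take finitely many positive values. Put $g=\min(1,cX)$, $u=Xg^{\lambda-1}$, and $m=\mathbb Eu$. Then*
$$\operatorname{Ent}(u)\le\lambda^2\big(\kappa(t)m+\mathbb E\,G_t(X,y)\big)+\lambda(1-B_{\lambda t})\big(y\,(\mathbb Eg^\lambda)^\tau-m\big).$$

*Proof.* Put $p=(\mathbb Eg^\lambda)^{1/\lambda}\le1$ and $v=X/g=\max(X,1/c)$. Then $u=vg^\lambda$ and $(\mathbb Eg^\lambda)^\tau=p^{\lambda-1}$.

*Step 1: removing the tilt from the logarithm.* We have the identity
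$$\operatorname{Ent}(u)=\mathbb E\Big[u\log\frac{Xp^{\lambda-1}}m\Big]+\tau\,\mathbb E\Big[u\log\frac{g^\lambda}{p^\lambda}\Big].$$
By (3), the last expectation is at most $\operatorname{Ent}(u)$. Rearranging and using $\log a\le a-1$ gives
$$\operatorname{Ent}(u)\le\lambda\,\mathbb E[u\log(X/y)]+\lambda(yp^{\lambda-1}-m).\tag{6}$$

*Step 2: a pointwise inequality.* For $\xi>0$, define
$$\varphi(\xi)=\max_{0\le a\le1}\{\lambda a^{\lambda-1}\xi-(\lambda-1)a^\lambda\}.$$
The maximizer is $a=\min(1,\xi)$. Hence $\varphi(\xi)\le\xi^\lambda$ and $\varphi'(\xi)=\lambda\min(1,\xi)^{\lambda-1}$.

Fix an outcome of $X$. We claim that, for every $y>0$,
$$H(y):=\lambda u\log(X/y)-A_{\lambda t}u+B_{\lambda t}\,v\,\varphi(y/v)\le\lambda^2G_t(X,y).\tag{7}$$
Let $\ell=\log(X/y)$. Since $v(y/v)^\lambda=ue^{-\lambda\ell}$, we have $H(y)\le u\,\gamma_{\lambda t}(\lambda\ell)$. This proves (7) when $|\ell|\le t$.

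If $\ell>t$, then $u\le X$ and Lemma A.2(2) give
$$H(y)\le X\int_t^\ell\lambda(1-B_{\lambda t}e^{-\lambda x})\,dx\le\lambda^2X\gamma_t(\ell)=\lambda^2G_t(X,y).$$

It remains to treat $y>Xe^t$. Put $x=\log(y/X)>t$ and $\omega=\min(1,y/v)^{\lambda-1}\le1$. From $\omega\le(ge^x)^{\lambda-1}$ we get $u/y=g^{\lambda-1}e^{-x}\ge\omega e^{-\lambda x}$. Lemma A.2(3) now yields
$$H'(y)=\lambda\Big(B_{\lambda t}\,\omega-\frac uy\Big)\le\lambda\omega\,(B_{\lambda t}-e^{-\lambda x})\le\lambda^2(B_t-e^{-x})=\lambda^2\,\partial_yG_t(X,y).$$
Since (7) holds at $y=Xe^t$, it holds for all larger $y$.

*Step 3: averaging.* Both $v$ and $g^\lambda$ are non-decreasing functions of $X$. Chebyshev's association inequality gives $p^\lambda\,\mathbb Ev\le\mathbb E[vg^\lambda]=m$. Taking $a=p$ in the definition of $\varphi$, we obtain
$$\mathbb E[v\,\varphi(y/v)]\ge\lambda yp^{\lambda-1}-(\lambda-1)m.$$
The expectation of (7) therefore gives
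$$\lambda\,\mathbb E[u\log(X/y)]\le\kappa(\lambda t)\,m-\lambda B_{\lambda t}(yp^{\lambda-1}-m)+\lambda^2\,\mathbb E\,G_t(X,y).$$
Substitute this into (6) and apply Lemma A.2(1). ∎

### A.2 Proofs of the Statements in the Main Body

**Partial datasets.** For $T\subseteq[n]$, obtain $S_T$ by deleting the records outside $T$. Under the replace-one relation, replace them by a fixed record instead. In either case, $S_T$ does not depend on the records outside $T$, and $S_T,S_{T\setminus i}$ are equal or neighbours.

**Reduction to finite outputs.** Round $q$ down to multiples of $\eta>0$, and replace $\theta$ by the table $q(\cdot\,;\theta)$. Only finitely many tables occur. With probability $\eta$, output a uniformly random one of them instead.

This post-processing does not increase $\mathsf{base}$, and it changes $\mathsf{succ}$ by at most $2\eta$. To prove a bound that is continuous in $\mathsf{succ}$, we may therefore assume that $\Theta$ is finite and that
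$$h_T(S,\theta):=\Pr[M(S_T)=\theta]>0.$$

**Proof of Theorem 3.1.** We may assume that $K_f(1)<\infty$ and $\mathsf{base}<1$. Let $s=\mathsf{succ}$, fix $b\in(0,1)$ with $b\ge\mathsf{base}$, and fix $t>0$. By Lemma A.1, it suffices to show that
$$\log\frac1b\le\Big(\sqrt{\log(1/s)}+\sqrt\rho\Big)^2,\qquad\text{where }\rho=Cn\Big(\kappa(t)+\frac{\Delta(t)}s\Big).$$
The reduction to finite outputs applies. In this proof, $\mathbb E$ averages over $S\sim P$ with $\theta$ fixed.

*The variational problem.* Call $\phi:\mathbb D^n\times\Theta\to[0,1]$ *feasible* if $\mathbb E\,\phi(S,\theta)\le b$ for every $\theta$. For $\tau\in(0,1)$, put $\lambda=1/(1-\tau)$ and
$$V(\tau)=\max_{T\subseteq[n]}\ \max_{\phi\text{ feasible}}\ \sum_\theta\mathbb E[h_T\,\phi^\tau].$$
Taking $T=[n]$ and $\phi=q$ shows that $s\le V\le1$. As a maximum of convex functions of $\tau$, the function $V$ is convex and hence locally Lipschitz.

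Fix a point $\tau$ at which $V$ is differentiable, and a maximizing set $T$. For each $\theta$, choose $c(\theta)>0$ so that
$$\phi=\min(1,c(\theta)h_T)^\lambda$$
has mean $b$. This $\phi$ maximizes $h_T\phi^\tau-\tau\phi/c(\theta)$ pointwise over $[0,1]$, so it is optimal for $T$. Put $u=h_T\phi^\tau$, so that $\sum_\theta\mathbb Eu=V(\tau)$.

With $T$ and $\phi$ held fixed, the objective is smooth in the exponent and touches $V$ from below at $\tau$. Hence $V'(\tau)=\sum_\theta\mathbb E[u\log\phi]$. By (3) and (4),
$$V'+V\log\frac1b=\sum_\theta\mathbb E\Big[u\log\frac\phi b\Big]\le C\sum_{i=1}^n\sum_\theta\mathbb E\operatorname{Ent}_i(u).\tag{8}$$

*One record at a time.* If $i\notin T$, then $u$ does not depend on $z_i$, and $\operatorname{Ent}_i(u)=0$.

Let $i\in T$. The function $\mathbb E_i\phi$ is feasible, so the definition of $V$ gives
$$\sum_\theta\mathbb E\big[h_{T\setminus i}\,(\mathbb E_i\phi)^\tau\big]\le V.\tag{9}$$
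For each $(z_{-i},\theta)$, apply Lemma A.3 with $X=h_T$, $y=h_{T\setminus i}$, and $c=c(\theta)$. Average over $z_{-i}$ and sum over $\theta$. By (9), the last term of the lemma contributes at most zero. Lemma A.1 and $V\ge s$ then give
$$\sum_\theta\mathbb E\operatorname{Ent}_i(u)\le\lambda^2\big(\kappa(t)V+\Delta(t)\big)\le\lambda^2V\Big(\kappa(t)+\frac{\Delta(t)}s\Big).$$

*Integration.* Substituting into (8), we find that for almost every $\tau$,
$$(\log V)'(\tau)\le\frac\rho{(1-\tau)^2}-\log\frac1b.$$
Integrate from $0^+$ to $\tau$, using $V(0^+)\le1$ and $V(\tau)\ge s$. The result is
$$\log\frac1b\le\frac{\log(1/s)}\tau+\frac\rho{1-\tau}.$$
The infimum of the right side over $\tau\in(0,1)$ is $(\sqrt{\log(1/s)}+\sqrt\rho)^2$. ∎

**Proof of Theorem 3.2.** Theorem 3.1 gives the add-remove upper bound. For the remaining parts, note that $K_f^{\rm rep}(s)$ is non-increasing and $sK_f^{\rm rep}(s)$ is non-decreasing. Also $K_f^{\rm rep}(1)\le K_f(1)$, by convexity of the KL divergence and Blackwell's theorem. Thus $K_f^{\rm rep}$ is finite and continuous.

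*Replace-one upper bound.* Use the reduction to finite outputs, and scale $q$ down so that $\mathsf{succ}=s$. Expectations are now under the joint law of $(S,\theta)$. Put
$$y_i=(z_{<i},\theta),\qquad \xi_i=\log\frac{\Pr[z_i\mid y_i]}{\Pr[z_i]},\qquad J_i=\mathbb E[\xi_i\mid y_i].$$
By independence, $y_i$ is an $f$-DP release of $z_i$: it draws the other records from their priors and runs $M$. The variable $J_i$ is the KL divergence of the resulting posterior from the prior. Taking $\chi=\mathbb E[q\mid y_i]$ gives $\mathbb E[qJ_i]\le sK_f^{\rm rep}(s)$.

Since $\sum_i\xi_i=\log(\Pr[S\mid\theta]/\Pr[S])$, we have $\mathsf{base}\ge\mathbb E[q\,e^{-\sum_i\xi_i}]$. Jensen's inequality yields
$$\log\frac s{\mathsf{base}}\le\frac1s\,\mathbb E\Big[q\sum_i\xi_i\Big]\le nK_f^{\rm rep}(s)+\frac1s\,\mathbb E\Big|\sum_i(\xi_i-J_i)\Big|.\tag{10}$$

We bound the last term by truncating at a level $x>0$. From $\mathbb Ee^{-\xi_i}=1$ we get $\mathbb E(-\xi_i-x)_+\le e^{-x}$. For the upper tail, write $e^{\xi_i}=\Pr[y_i\mid z_i]/\Pr[y_i]$, whose denominator is a mixture of output laws on neighbouring inputs. The function $(a,a')\mapsto a(\log(a/a')-x)_+$ is convex and homogeneous. Convexity and Blackwell's theorem therefore give
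$$\mathbb E(\xi_i-x)_+\le\zeta(x):=\int_0^1(\varepsilon(r)-x)_+\,dr.$$
Here $\zeta(x)\to0$ as $x\to\infty$, because $\varepsilon\le\kappa(\varepsilon)+1$.

After clipping each $\xi_i$ to $[-x,x]$ and centering it given $y_i$, the sum is a martingale with variance at most $nx^2$. The last expectation in (10) is thus at most
$$x\sqrt n+2n\big(e^{-x}+\zeta(x)\big).$$
With $x=\log n$, this is $o(n)$ uniformly over priors, mechanisms, and attacks.

*Lower bounds.* If the claimed limit is zero, a constant attack suffices. Otherwise, fix a positive $R$ below the limit. By continuity, choose $s'\in(s,1)$ and $\eta>0$ such that the corresponding value at $s'$ exceeds $R+\eta$. Let the records be i.i.d. uniform on $[d]$, with $d=n^3$. Both mechanisms toss a coin with heads probability $s'$ and release nothing on tails.

*The add-remove mechanism.* On heads, release an independent pair $(r_z,\sigma_z)$ for each $z\in[d]$. Its law is $\Pi_{\rm in}$ conditioned on $r\le s'$ if $z$ appears in the dataset, and $\Pi_{\rm out}$ conditioned on $r\le s'$ otherwise.

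Neighbours differ in the presence of at most one value $z$. Their outputs can be simulated from one draw $(r,\sigma)$ of $\Pi_{\rm in}$ or $\Pi_{\rm out}$. Declare tails if $r>s'$. Otherwise, use the draw at $z$ and generate the other coordinates. The mechanism is therefore $f$-DP.

For every $i$, define the score $\ell_i(z)=\sigma_z\min(\varepsilon(r_z),L_0)$. For $z$ in the dataset, its mean increases to $K_f(s')$ as $L_0\to\infty$. Fix $L_0$ so that this mean exceeds $R+\eta$. For $z$ outside the dataset, $\mathbb Ee^{\ell_i(z)}\le1$, because $e^a+e^{\varepsilon-a}\le1+e^\varepsilon$ for $0\le a\le\varepsilon$.

*The replace-one mechanism.* Choose a prior $\pi$, a release $W$, and a function $\chi$ that give a value above $R+\eta$ in the definition of $K_f^{\rm rep}(s')$. On a record $z\in[d]$, consider the following procedure. Draw a table $F:[d]\to\operatorname{supp}\pi$ with i.i.d. entries from $\pi$, draw $y\sim W(F(z))$, and accept with probability $\chi(y)$.

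Releasing $(F,y)$ and the acceptance decision is $f$-DP. The acceptance probability is $s'$ for every $z$. On heads, our mechanism releases an independent pair $(F_i,y_i)$ for each record, conditioned on acceptance. It is $f$-DP by the same simulation as above, with the changed record's acceptance decision serving as the coin.

Define
$$\ell_i(z)=\log\frac{\pi(F_i(z)\mid y_i)}{\pi(F_i(z))}.$$
Then $\ell_i(z_i)$ has mean above $R+\eta$. Given $y_i$, the variables $e^{\ell_i(z)}$ for $z\ne z_i$ are independent and bounded, with mean one.

*The attack.* In both cases, let $q=1$ exactly when the coin is heads and
$$\frac1d\sum_{z\in[d]}e^{\ell_i(z)}\le e^\eta\ \text{ for every }i,\qquad \sum_{i=1}^n\ell_i(z_i)\ge n(R+\eta).$$
For every fixed output, Markov's inequality bounds the prior probability of this event by $e^{n\eta}e^{-n(R+\eta)}$. Hence $\mathsf{base}\le e^{-nR}$.

The records are distinct with probability tending to one. Given this and heads, the first condition holds with probability tending to one by Chebyshev's inequality and a union bound; the at most $n$ exceptional entries contribute $O(n/d)$. The variables $\ell_i(z_i)$ are then i.i.d. and bounded, so the second condition holds with probability tending to one by the law of large numbers. Thus $\mathsf{succ}\to s'>s$. ∎

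**Proof of Theorem 3.3.** Let $N=\sum_iq_i(z_i;\theta)$, and suppose that $\Pr[N\ge k]\ge\beta$. It suffices to show that $\sqrt k\le\sqrt{nx_*}+\sqrt{\log(1/\beta)}$.

Write $\mathbb E_T$ for expectation over $S\sim P$ and $\theta\sim M(S_T)$. For $a\ge0$, put
$$\psi=e^{-a(k-N)_+},\qquad V(a)=\max_T\mathbb E_T\psi.$$
The function $V$ is convex, with $V(0)=1$ and $V\ge\beta$. Fix a point of differentiability and a maximizing $T$.

Let $\psi_i$ be $\psi$ with the $i$th term omitted from $N$. It does not depend on $z_i$, and $\psi_i\le\psi\le e^a\psi_i$. Under $\mathbb E_{T\setminus i}$, the output is conditionally independent of $z_i$ given $z_{-i}$. Therefore
$$\mathbb E_{T\setminus i}[q_i\psi]\le e^ab\,\mathbb E_{T\setminus i}[\psi_i]\le e^abV.$$
Apply (1) for each $S$ and then Jensen's inequality. Since $(1-f(x))/x$ is non-increasing and $e^aV\ge\beta$, we obtain
$$\mathbb E_T[q_i\psi]\le1-f\big(\min(1,e^abV)\big)\le e^aVx_*.$$
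It follows that
$$V'(a)=-\mathbb E_T[(k-N)_+\psi]\le V(a)\,(e^anx_*-k).$$
Integrating gives $\log(1/\beta)\ge ak-nx_*(e^a-1)$. If $k>nx_*$, take $e^a=\sqrt{k/(nx_*)}$ and use $a\ge1-e^{-a}$. This gives $\log(1/\beta)\ge(\sqrt k-\sqrt{nx_*})^2$, as required.

For sharpness, fix $0<x<x_*$ and choose $s'\in(\beta,1)$ with $\beta x_*/s'>x$. Run the add-remove mechanism from the previous proof with heads probability $s'$. Put $u=\beta(b+x_*)\le\beta$, so that $\alpha(u)=\beta b$. On heads, consider the set
$$\{z\in[d]:r_z\le u,\ \sigma_z=1\}.$$
By (2), it contains each absent value with probability $\beta b/s'<b$, and each present value with probability $\beta x_*/s'>x$, independently.

Let every $q_i$ be the indicator of this set if the coin is heads and the set has at most $bd$ elements, and zero otherwise. The baseline condition holds for every output. By the law of large numbers, $\Pr[N\ge xn]\to s'>\beta$. ∎

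**Proof of Corollary 3.4.** For a standard Gaussian $Z$, the privacy loss has the law of $\mu^2/2+\mu Z$. Let $Y(Z)=\sqrt{\kappa(|\mu^2/2+\mu Z|)}$, so that $\mathbb EY^2=K_f(1)=\mu^2/2$.

The function $\sqrt\kappa$ is increasing, and $\sqrt{\kappa(t)}/t$ decreases from $1/\sqrt2$. Hence $\sqrt\kappa$ is $1/\sqrt2$-Lipschitz, and $Y$ is $\mu/\sqrt2$-Lipschitz.

We have $K_f(s)=\mathbb E\,Y(Z')^2$, where $Z'$ has the law of $Z$ conditioned on an event of probability $s$. Talagrand's (1996) inequality bounds the squared quadratic transport distance to a standard Gaussian by twice the KL divergence. It therefore provides a coupling with $\mathbb E(Z-Z')^2\le2\log(1/s)$. By Minkowski's inequality,
$$\sqrt{K_f(s)}\le\mu/\sqrt2+\mu\sqrt{\log(1/s)}.$$
Substitute this into (5) and rearrange. ∎

**Proof of Theorem 3.5.** Define $V,T,\phi,u$ as in the proof of Theorem 3.1. We replace (8) by a truncated version.

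For each $\theta$, let $w=(1-b)\phi/b+b$. Then $\mathbb Ew=1$ and $b\le w\le1/b$. Put $w_i=\mathbb E[w\mid z_{\le i}]/\mathbb E[w\mid z_{<i}]$. We have $w=\prod_iw_i$ and $w_i\le b^{-2}$, and independence gives $\mathbb E_iw_i=1$. Moreover,
$$V'+V\log\frac{1-b}b\le\sum_\theta\mathbb E[u\log w]=\sum_i\sum_\theta\mathbb E[u\log w_i].$$
The terms with $i\notin T$ are non-positive by (3).

For $i\in T$, write $X=h_T$ and $y=h_{T\setminus i}$, and put
$$\tilde X=\min(X,e^\varepsilon y),\qquad \tilde u=\tilde X\min(1,c(\theta)\tilde X)^{\lambda-1}.$$
The map $x\mapsto x\min(1,cx)^{\lambda-1}$ is increasing and $\lambda$-Lipschitz. Hence $\tilde u\le u$, and $(\varepsilon,\delta)$-DP gives $\sum_\theta\mathbb E(u-\tilde u)\le\lambda\delta$. By (3),
$$\sum_\theta\mathbb E[u\log w_i]\le\sum_\theta\mathbb E\operatorname{Ent}_i(\tilde u)+2\lambda\delta\log(1/b).$$

Apply Lemma A.3 to $\tilde X$ with $t=\varepsilon$. The value $G_\varepsilon(\tilde X,y)$ vanishes unless $y>e^\varepsilon X$, and in that range $\partial_yG_\varepsilon\le1$. Thus $G_\varepsilon(\tilde X,y)\le(y-e^\varepsilon X)_+$, whose sum over $\theta$ is at most $\delta$.

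By $\tilde X\le X$, (9), and $\sum_\theta\mathbb E\tilde u\ge V-\lambda\delta$, the last term of the lemma contributes at most $\lambda^2\delta$. Altogether,
$$\sum_\theta\mathbb E[u\log w_i]\le\lambda^2\Big(\kappa(\varepsilon)V+2\delta\log\frac eb\Big).$$
Use $V\ge s$ and integrate as in the proof of Theorem 3.1. ∎

**Proof of Corollary 3.6.** Let $w(S,\theta)=\Pr[S\mid\theta]/\Pr[S]$, and let $I$ be the claimed bound. For $I'>I$, Markov's inequality shows that the attack $\mathbb 1[w\ge e^{I'}]$ has baseline at most $e^{-I'}$. The right side of (5) is non-increasing in $\mathsf{succ}$, so this attack has success below $\beta$.

Letting $I'\downarrow I$ gives $\Pr[w>e^I]\le\beta$. Splitting any event according to whether $w\le e^I$ proves the upper bound.

For the lower bound, fix $s\in(\beta,1)$ and $R<K_f(s)$. For large $n$, Theorem 3.2 provides an event with success at least $s$ and baseline at most $e^{-nR}$. The max-information is then at least $nR+\log(s-\beta)$. Divide by $n$ and let $n\to\infty$, then $R\uparrow K_f(s)$, and finally $s\downarrow\beta$. ∎
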